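\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A Sharp Square-Root Barrier for Delayed Modified Lagrangian Dynamics with Fixed Even Convex Edge Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liang, Zeng and Hong solve convex programs with coupled inequality constraints at rate $O(1/T)$ by penalizing the disagreement of local multipliers. This note determines what remains of that rate when each agent compares its current multiplier with neighboring values delayed by $\tau>0$. Each edge may carry any even convex penalty, tuned to the horizon $T$ but fixed in time. On every connected graph, the worst-case primal error is at least $(1-o(1))K_0R\sqrt{\tau\chi/(2T)}$ as $T\to\infty$, however the trajectory is averaged. Here $K_0$ bounds the local constraint values, $R$ bounds an optimal multiplier, and $\chi$ is the number of edges divided by the absolute algebraic connectivity. Started from zero multipliers and the local cost minimizers, a weighted quadratic penalty attains this constant for one constraint, and attains it within a factor of three for any number of constraints.
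\end{abstract}

\section{Introduction}
In many networked allocation problems the agents have private costs and share a few resource constraints. The price of a shared resource is a global quantity, so a distributed algorithm must make local estimates of it agree. A common way is to add integral states, as in \cite{YHL}. Liang, Zeng and Hong \cite{LZH} showed that such states can be avoided. They subtract an exact $\ell_1$ penalty on multiplier disagreement from the Lagrangian and follow the projected primal-dual flow. The time averages then converge in Lagrangian value at rate $O(1/T)$. Their analysis assumes instantaneous communication.

Delays have been studied for related algorithms. For consensus optimization with linear coupling and a diminishing gain, Doan, Beck and Srikant \cite{DBS} proved an upper bound of order $\ln T/\sqrt T$, with a constant depending on the delay and the network. Hatanaka \emph{et al.} \cite{HCIL} obtained exact convergence from integral states and the scattering transformation. The slowing of collective motion by delayed coupling is studied by Jeong, Lee and Shim \cite{JLS}. These works analyze given couplings. The black-box lower bounds of Scaman \emph{et al.} \cite{SBBLM} for nonsmooth consensus problems cover general algorithms, but their communication term is only of order $1/T$. None of these results decides whether a well-chosen nonlinear penalty could preserve the rate of \cite{LZH} under delay.

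The purpose of this note is to settle that question for time-invariant even convex edge penalties. The class contains the $\ell_1$ penalty, its usual smoothings, powers and dead zones, and it allows a different function on each edge. We show that the best worst-case error in this class has order $\sqrt{\tau/T}$. For a single constraint, and a start from zero multipliers and the local cost minimizers, we find the exact leading constant on every connected graph. It is attained by a quadratic penalty. We know of no earlier lower bound under delay that ranges over all such penalties.

The main step is a dichotomy. A penalty either tolerates a persistent disagreement, or resists a common rise of the multipliers when its arguments are delayed. We prove this by touching an averaged penalty with a paraboloid, a device borrowed from elliptic equations \cite{CC}. The graph constant that appears is due to Fiedler \cite{Fiedler}; see also \cite{SBXD}. The upper bounds use the usual Lyapunov--Krasovskii functional for delayed diffusive coupling \cite{CS}.

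Section II collects preliminaries and Section III states the problem. Section IV proves the lower and upper bounds. Section V evaluates them on examples, and Section VI concludes.

\emph{Notations}: $\|\cdot\|$ is the Euclidean norm, $\one$ is the all-ones vector, and $[\cdot]_+$ is the componentwise positive part. Inequalities between vectors are componentwise. Differential relations hold for almost every time.

\section{Preliminaries}
This section recalls what we need about convex functions, differential inclusions and graphs.

For a convex function $\phi:\R\to\R$, let $\phi^-$ and $\phi^+$ be its left and right derivatives. Every subgradient at a point $s'>s$ is at least $\phi^+(s)$. If $\phi$ is even, then $\phi^+(-s)=-\phi^-(s)$. The normal cone to a convex set $C$ at $y$ is $\N_C(y)$. We use the following existence result from \cite[Ch.~5]{AC}.

\begin{lemma}\label{lem:AC}
Let $C$ be compact and convex, and let $\mathcal F$ be upper semicontinuous on $C$ with nonempty compact convex values. Then $\dot y\in\mathcal F(y)-\N_C(y)$ has an absolutely continuous solution in $C$ on $[0,\infty)$ from every initial point in $C$.
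\end{lemma}

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $N\ge2$ nodes and neighbor sets $\N_i$. For edge weights $w_{ij}=w_{ji}\ge0$, let $L_w$ be the weighted Laplacian and $\sigma(w)$ its second smallest eigenvalue. Define
\begin{equation}\label{eq:chi}
\chi\triangleq\min\Big\{\sum_{\{i,j\}\in\mathcal E}w_{ij}\ \Big|\ w\ge0,\ \sigma(w)\ge1\Big\},
\end{equation}
and let $w^*$ be a minimizer. This is a semidefinite program, and $|\mathcal E|/\chi$ is the \emph{absolute algebraic connectivity} of $\mathcal G$ \cite{Fiedler}. Taking the trace of $L_{w^*}$ gives $\chi\ge(N-1)/2\ge1/2$.

\section{Problem Formulation}
As in \cite{LZH}, agent $i$ chooses $x_i\in\Omega_i$, and the network solves
\begin{equation}\label{eq:problem}
\min_{x\in\Omega}\ f(x)\triangleq\sum_if_i(x_i)\quad\text{s.t.}\quad g(x)\triangleq\sum_ig_i(x_i)\le0,
\end{equation}
where $\Omega=\prod_i\Omega_i$ and $g_i$ takes values in $\R^M$. Write $G(x)\in\R^{MN}$ for the stack of the vectors $g_i(x_i)$.

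\begin{assumption}\label{ass}
~
\begin{enumerate}
\item (Convexity) Each $\Omega_i$ is compact and convex. On a neighborhood of it, $f_i$ is strictly convex and $g_i$ is convex.
\item (Strict feasibility) Some relative interior point $\bar x$ of $\Omega$ satisfies $g(\bar x)<0$.
\item (Size) $\|G(x)\|\le K_0$ on $\Omega$, some optimal multiplier satisfies $\|\lambda^*\|\le R$, and $\Omega$ has diameter at most $D$.
\end{enumerate}
\end{assumption}

The first two conditions are those of \cite{LZH}, and the third names the constants. Fix $\mathcal G$ and $K_0,R,D,\tau>0$, and let $\mathcal P_M$ be the resulting class of problems. Let $x^*$ be the minimizer and $f^*$ the optimal value. The error of a point $y\in\Omega$ is
\[
e(y)\triangleq\max\big\{|f(y)-f^*|,\ R\,\|[g(y)]_+\|\big\}.
\]

\begin{lemma}\label{lem:error}
We have $f^*-f(y)\le R\|[g(y)]_+\|$. If $f(y)-f^*+\mu^Tg(y)\le B$ for all $\mu\ge0$ with $\|\mu\|\le2R$, then $e(y)\le B$.
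\end{lemma}
\begin{IEEEproof}
Both claims use $f(y)-f^*+\lambda^{*T}g(y)\ge0$, which gives the first directly. For the second, take $\mu=0$ and, if $y$ is infeasible, $\mu=\lambda^*+R[g(y)]_+/\|[g(y)]_+\|$.
\end{IEEEproof}

A \emph{design} consists of gains $\alpha_i,\beta_i>0$ and an even convex function $\phi_{ij}=\phi_{ji}:\R\to\R$ for each edge. On a vector, $\phi_{ij}$ is summed over the components. The modified Lagrangian is
\[
\sum_i\big(f_i(x_i)+\lambda_i^Tg_i(x_i)\big)-\sum_{\{i,j\}\in\mathcal E}\phi_{ij}(\lambda_i-\lambda_j).
\]
With messages delayed by $\tau$, its projected primal-dual dynamics is
\begin{equation}\label{eq:dyn}
\left\{\begin{aligned}
\dot x_i/\alpha_i&\in-\partial f_i(x_i)-\partial g_i(x_i)\lambda_i-\N_{\Omega_i}(x_i),\\
\dot\lambda_i/\beta_i&\in g_i(x_i)-\sum_{j\in\N_i}\partial\phi_{ij}\big(\lambda_i(t)-\lambda_j(t-\tau)\big)-\N_{\R^M_+}(\lambda_i).
\end{aligned}\right.
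\end{equation}
Throughout, $\lambda(t)=0$ for $t\le0$, and $x_i(0)$ minimizes $f_i$ on $\Omega_i$. Put $\hat x(T)=\frac1T\int_0^Tx(t)\,dt$.

The algorithm of \cite{LZH} has $\tau=0$, unit gains, and $\phi_{ij}(s)=K|s|$ with $K>\sqrt NK_0$, with opposite subgradients at the two ends of an edge. Add the two averaged inequalities in the proof of its rate theorem, at the comparison point $(x^*,\one\otimes\mu)$. By Lemma \ref{lem:error}, this gives
\begin{equation}\label{eq:base}
e(\hat x(T))\le\frac{C_0}{T},\qquad C_0\triangleq\frac{D^2}{2}+2NR^2,
\end{equation}
uniformly on $\mathcal P_M$. Our goal is to find, for $\tau>0$, the best uniform guarantee
\[
E_M(T)\triangleq\inf_{\text{designs}}\ \sup_{\mathcal P_M}\ e(\hat x(T)).
\]

The scope of this question is as follows.
\begin{itemize}
\item A design may depend on $\mathcal G,\tau,T,K_0,R,D$. Its gains may be arbitrarily large, and its penalties may be nonsmooth.
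\item The problem is chosen after the design and the horizon. We make no claim about the rate on one fixed problem.
\item Dynamics \eqref{eq:dyn} does not cover penalties that vary in time, auxiliary states, or agents that store their own past multipliers.
\end{itemize}

\section{Main Results}
We first prove a comparison principle and the dichotomy for penalties. These give the lower bound, which we then match with a quadratic penalty. Finally we show that the rate $O(1/T)$ is available outside the class \eqref{eq:dyn}.

\subsection{Comparison Principle and a Dichotomy for Penalties}

\begin{lemma}\label{lem:exist}
For every design and every problem in $\mathcal P_M$, \eqref{eq:dyn} has a unique solution. On $[0,T]$, each component of $\lambda$ is Lipschitz with a constant $\Lambda>0$ that depends only on the design and on $\mathcal G,\tau,T,K_0$.
\end{lemma}
\begin{IEEEproof}
Let $B_k=k\tau K_0\max_i\beta_i$. Suppose the solution exists up to time $k\tau$, with all multiplier components at most $B_k$. On $[k\tau,(k+1)\tau]$ the delayed terms are known continuous functions. Append time as a state and replace $\R^M_+$ by $[0,B_{k+1}+1]^M$. Lemma \ref{lem:AC} then gives a solution.

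While a component exceeds $B_k$, its penalty subgradients are nonnegative, so it grows at rate at most $\beta_iK_0$. Hence it never exceeds $B_{k+1}$, and the added bound is inactive. For given delayed terms, the negative of the right-hand side of \eqref{eq:dyn} is monotone in $(x_i,\lambda_i)$, which gives uniqueness.

Finally, the penalty subgradients are bounded on bounded sets. The normal cone term vanishes where a component is positive, and the derivative vanishes almost everywhere on the set where it is zero. This gives $\Lambda$.
\end{IEEEproof}

For $z\in\R^N$ and $\delta\ge0$, define
\[
p_i(z,\delta)\triangleq\sum_{j\in\N_i}\phi_{ij}^+(z_i-z_j+\delta).
\]
This is the largest force the penalties can exert on agent $i$ when the multipliers have profile $z$ and all rise at speed $\delta/\tau$. Adding a multiple of $\one$ to $z$ does not change it.

\begin{lemma}\label{lem:compare}
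Let $M=1$, $v\ge0$ and $c\in\R^N$ with $c\ge v\tau\one$. Suppose that, for all $i$ and $t\in[0,T]$,
\[
\lambda_i(t)>c_i+vt\quad\Longrightarrow\quad g_i(x_i(t))\le p_i(c,v\tau).
\]
Then $\lambda_i(t)\le c_i+vt$ for all $i$ and $t\in[-\tau,T]$.
\end{lemma}
\begin{IEEEproof}
The claim holds on $[-\tau,0]$. Assume it holds up to time $k\tau$, and let $t\le T$ lie in the next interval of length $\tau$. If $\lambda_i(t)>c_i+vt$, then $\lambda_i(t)>0$ and $\lambda_i(t)-\lambda_j(t-\tau)>c_i-c_j+v\tau$. Therefore $\dot\lambda_i/\beta_i\le g_i(x_i)-p_i(c,v\tau)\le0$. Thus $[\lambda_i(t)-c_i-vt]_+$ is nonincreasing and stays zero.
\end{IEEEproof}

\begin{remark}
For $M=1$ and the penalty of \cite{LZH}, $p_i(0,0)=K|\N_i|>K_0$. Lemma \ref{lem:compare} with $c=0$ and $v=0$ then gives $\lambda\equiv0$ for every $\tau>0$. So the penalty has to be changed, and the question is how much a change can achieve.
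\end{remark}

The next lemma is the core of the argument. In its first alternative, a total constraint violation $\nu$ cannot raise the multipliers faster than $\delta/\tau$. In its second, a moderate load sustains a disagreement of size $r$.

\begin{lemma}\label{lem:dich}
Let $a,r,\delta>0$ and $\nu=2\delta a\chi$. For every design there are $z\perp\one$ and $b\in\R^N$, with $\|b\|<ar+2\nu$, such that one of the following holds:
\begin{enumerate}
\item $\|z\|\le r$, $\ \one^Tb=\nu$, and $b\le p(z,\delta)$;
\item $\|z\|=r$, $\ \one^Tb=0$, and $b\le p(z,0)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Define the averaged penalties $\psi_{ij}(s)=\frac1{2\delta}\int_{s-\delta}^{s+\delta}\phi_{ij}$. They are even, convex and continuously differentiable, and
\begin{equation}\label{eq:slope}
\psi_{ij}'(s)=\frac{\phi_{ij}(s+\delta)-\phi_{ij}(s-\delta)}{2\delta}\in\big[\phi_{ij}^-(s-\delta),\,\phi_{ij}^+(s+\delta)\big].
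\end{equation}
Let $z$ minimize
\[
H(z)=\sum_{\{i,j\}\in\mathcal E}\psi_{ij}(z_i-z_j)-\frac a2\|z\|^2
\]
over the ball $\{z\perp\one,\ \|z\|\le r\}$. Put $\tilde b_i=\sum_{j\in\N_i}\psi_{ij}'(z_i-z_j)$. Then $\one^T\tilde b=0$, and $\tilde b\le p(z,\delta)$ by \eqref{eq:slope}. The first-order condition gives $\tilde b=a'z$ with $a'\le a$. Also $z^T\tilde b\ge0$, because $s\psi_{ij}'(s)\ge0$. Hence $\|\tilde b\|\le ar$.

Next define
\[
w_{ij}=\frac{\phi_{ij}^+(z_i-z_j+\delta)-\phi_{ij}^-(z_i-z_j-\delta)}{2\delta}\ge0.
\]
By evenness these weights are symmetric, and
\[
F\triangleq\one^Tp(z,\delta)=2\delta\sum_{\{i,j\}\in\mathcal E}w_{ij}.
\]
If $F\ge\nu$, choose $b$ with $\tilde b\le b\le p(z,\delta)$ and $\one^Tb=\nu$. Then $\|b-\tilde b\|\le\nu$, and alternative 1) holds.

Now let $F<\nu$. We claim that $\|z\|=r$. By the formula in \eqref{eq:slope}, both one-sided derivatives of $\psi_{ij}'$ at $s=z_i-z_j$ exist and are at most $w_{ij}$. Hence
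\[
\psi_{ij}(s+h)\le\psi_{ij}(s)+\psi_{ij}'(s)h+\tfrac12w_{ij}h^2+o(h^2).
\]
If $\|z\|<r$, then $\tilde b=az$, and for every $\xi\perp\one$ and small $h$,
\[
0\le H(z+h\xi)-H(z)\le\tfrac12h^2\big(\xi^TL_w\xi-a\|\xi\|^2\big)+o(h^2).
\]
This gives $\sigma(w)\ge a$. By \eqref{eq:chi}, $F\ge2\delta a\chi=\nu$, a contradiction.

Finally, put $y_{ij}=\frac12(\phi_{ij}^++\phi_{ij}^-)(z_i-z_j)=-y_{ji}$ and $b_i=\sum_{j\in\N_i}y_{ij}$. Then $\one^Tb=0$ and $b\le p(z,0)$. Both $y_{ij}$ and $\psi'_{ij}(z_i-z_j)$ lie in the interval in \eqref{eq:slope}, whose length is $2\delta w_{ij}$. So $\|b-\tilde b\|\le\sum_i|b_i-\tilde b_i|\le2F<2\nu$, and alternative 2) holds.
\end{IEEEproof}

\subsection{Lower Bound}
From now on, write
\[
\eps\triangleq\sqrt{\frac{\tau\chi}{2T}}.
\]
Since $\chi\ge1/2$, we have $\tau/T\le4\eps^2$.

\begin{theorem}\label{thm:lower}
Let $M\ge1$ and $T>50\tau\chi$. For every design there is a problem in $\mathcal P_M$, with scalar quadratic costs and affine constraints, such that
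\[
e(y)\ge(1-10\eps)\,\eps K_0R
\]
for every $y$ in the convex hull of $\{x(t)\mid0\le t\le T\}$.
\end{theorem}
\begin{IEEEproof}
Note that $\eps<1/10$. Dividing $\lambda$ by $R$, $g$ by $K_0$ and $f$ by $K_0R$ turns a design into another design. So assume $K_0=R=1$.

We construct problems with $M=1$ and $\max_\Omega\|G\|<1$. For larger $M$, append small negative constants to each $g_i$. They keep the problem in the class and affect neither $x$ nor the first multiplier component.

All agents have the following form. Let $0<\ell\le D/\sqrt N$, $\Omega_i=[0,\ell]$, $u_i=x_i/\ell$, and
\[
g_i=h_i-\Delta_iu_i,\qquad f_i=\Delta_i\big(\pi_iu_i+\tfrac\eta2u_i^2\big),
\]
where $\pi_i,\eta>0$ and $\Delta_i\ge0$. If $\Delta_i=0$, take $f_i=u_i^2$ instead, so that $u_i\equiv0$. Otherwise $u_i(0)=0$ and
\begin{equation}\label{eq:u}
\dot u_i\in\frac{\alpha_i\Delta_i}{\ell^2}(\lambda_i-\pi_i-\eta u_i)-\N_{[0,1]}(u_i).
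\end{equation}
In particular, $u_i$ stays at $0$ as long as $\lambda_i\le\pi_i$.

Apply Lemma \ref{lem:dich} with
\[
r=2\eps,\qquad a=\frac1{4\eps},\qquad\delta=v\tau,\qquad v=\frac{1-6\eps}{T}.
\]
Then $\nu=(1-6\eps)\eps$, $\ \delta\le4\eps^2\le\eps$, and $\|b\|<\frac12+2\eps$.

\emph{Alternative 1).} Take $h_i=b_i$, $\Delta_i=2\nu/N$, $\pi_i=1-\eps$ and $\eta=2\eps$. The point $u=\frac12\one$ is optimal with multiplier $1$, and $u=\frac34\one$ is strictly feasible. Also $\|G\|<\frac12+4\eps<1$. So the problem is in $\mathcal P_1$.

Put $c=z+(r+\delta)\one\ge\delta\one$. Since $g_i\le b_i\le p_i(c,v\tau)$ on $\Omega_i$, Lemma \ref{lem:compare} gives, for $t\le T$,
\[
\lambda_i(t)\le2r+\delta+vT\le1-\eps=\pi_i.
\]
Thus $x\equiv0$ on $[0,T]$, and $e(0)\ge g(0)=\nu=(1-6\eps)\eps$.

\emph{Alternative 2).} Let $\mathcal V_+$ and $\mathcal V_-$ be the sets of agents with $z_i>0$ and $z_i<0$. Put
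\[
c=z+3\eps\one,\qquad\theta=\tfrac12-2\eps,\qquad\Delta_i=\theta|z_i|/r,\qquad\eta=\eps^2/\sqrt N.
\]
Then $\eps\le c_i\le5\eps$, and $\sum_{\mathcal V_+}\Delta_i=\sum_{\mathcal V_-}\Delta_i>0$. Take
\[
(h_i,\pi_i)=\begin{cases}(b_i+\Delta_i,\ c_i-2\eta),&i\in\mathcal V_+,\\(b_i,\ c_i),&i\notin\mathcal V_+.\end{cases}
\]
We have $\|G\|\le\|b\|+\theta<1$. At $u=\one$ the constraint value is $-\sum_{\mathcal V_-}\Delta_i<0$, so nearby interior points are strictly feasible. All marginal costs $\pi_i+\eta u_i$ are below $1$. An optimal multiplier above $1$ would therefore force $u_i=1$ whenever $\Delta_i>0$, contradicting complementary slackness. So the problem is in $\mathcal P_1$.

The constant $\Lambda$ of Lemma \ref{lem:exist} does not depend on $\ell$. Choose $\ell$ so small that $\ell^2\le\alpha_i\Delta_i\eta^2/(4\Lambda)$ for all $i\in\mathcal V_+$.

Suppose that $i\in\mathcal V_+$ and $\lambda_i(t)>c_i$ for some $t\le T$. The interval $I=[t-\eta/(2\Lambda),t]$ lies in $[0,T]$, because $\lambda_i(0)=0$ and $c_i>\eta$. On $I$ we have $\lambda_i\ge c_i-\eta/2$. By \eqref{eq:u}, $\dot u_i\ge\alpha_i\Delta_i\eta/(2\ell^2)$ on $I$ whenever $u_i<1$. The choice of $\ell$ then forces $u_i(t)=1$, that is, $g_i(x_i(t))=b_i$.

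For $i\notin\mathcal V_+$ we always have $g_i\le b_i$. Lemma \ref{lem:compare} therefore applies with $v=0$ and gives $\lambda\le c$ on $[0,T]$. Consequently the agents of $\mathcal V_-$ never move.

Let $y$ be in the convex hull of the trajectory, with coordinates $u_i$. Then $u_i=0$ outside $\mathcal V_+$, so
\[
g(y)=\sum_{\mathcal V_+}\Delta_i(1-u_i),\qquad
f(y)\ge\sum_{\mathcal V_+}\Delta_i\pi_iu_i\ge\sum_{\mathcal V_+}\Delta_i(c_i-2\eta)-5\eps\,g(y).
\]
The point with $u_i=1$ on $\mathcal V_-$ and $u_i=0$ elsewhere is feasible. Hence $f^*\le\sum_{\mathcal V_-}\Delta_i(c_i+\eta/2)$. Using $\sum_i\Delta_i\le\sqrt N/2$, we obtain
\[
f(y)-f^*+5\eps\,g(y)\ge\frac\theta r\,z^Tc-2\eta\sum_i\Delta_i\ge\theta r-\eps^2=(1-5\eps)\eps.
\]
The left side is at most $(1+5\eps)e(y)$. Since $(1-5\eps)/(1+5\eps)\ge1-10\eps$, the theorem follows.
\end{IEEEproof}

\subsection{Attainment by a Quadratic Penalty}
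Consider the design with unit gains and
\begin{equation}\label{eq:quad}
\phi_{ij}(s)=\tfrac12w_{ij}s^2,\qquad w=aw^*,\qquad a=\frac{K_0}{4R\eps}.
\end{equation}
Let $L=L_w\otimes I_M$, and let $P$ be the orthogonal projector that removes the network average. Put $d_i=\sum_{j\in\N_i}w_{ij}$ and $m=N+\tau\sum_id_i=N+2\tau a\chi$. Since $L\succeq aP$, we have $a/2\le d_i\le a\chi$. The choice of $a$ gives
\begin{equation}\label{eq:balance}
\frac{K_0^2}{4a}=\eps K_0R,\qquad\frac{mR^2}{T}=\eps K_0R+\frac{NR^2}{T}.
\end{equation}

For a path $\xi$ in $\R^{MN}$, write $\xi^\tau(t)=\xi(t-\tau)$ and define
\begin{gather*}
(\mathcal C\xi)_i=\sum_{j\in\N_i}w_{ij}(\xi_i-\xi_j^\tau),\qquad
Q(\xi)=\frac12\sum_i\sum_{j\in\N_i}w_{ij}\|\xi_i-\xi_j^\tau\|^2,\\
\|\xi\|_t^2=\|\xi(t)\|^2+\sum_id_i\int_{t-\tau}^t\|\xi_i(s)\|^2ds.
\end{gather*}
Expanding the squares in $Q$ shows that
\begin{equation}\label{eq:energy}
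\frac12\frac d{dt}\|\xi\|_t^2=\xi^T(\dot\xi+\mathcal C\xi)-Q(\xi).
\end{equation}

\begin{lemma}\label{lem:ergodic}
Under Assumption \ref{ass} and design \eqref{eq:quad}, every $\mu\in\R^M_+$ satisfies
\[
f(\hat x(T))-f^*+\mu^Tg(\hat x(T))\le\Big(1+\frac\tau T\Big)\frac{K_0^2}{4a}+\frac{D^2+m\|\mu\|^2}{2T}.
\]
\end{lemma}
\begin{IEEEproof}
Put $\tilde\lambda=\lambda-\one\otimes\mu$, $G^*=G(x^*)$, and $V=\frac12\|x-x^*\|^2+\frac12\|\tilde\lambda\|_t^2$. Convexity, the normal cone inequalities and \eqref{eq:energy} give
\begin{equation}\label{eq:V}
\dot V\le f^*-f(x)-\mu^Tg(x)+\lambda^TG^*-Q(\lambda).
\end{equation}
Since $g(x^*)\le0$, every $\xi\in\R^{MN}_+$ satisfies
\begin{equation}\label{eq:young}
\xi^TG^*\le K_0\|P\xi\|\le\frac{K_0^2}{4a}+\xi^TL\xi.
\end{equation}
The zero initial history gives
\[
\int_0^T\lambda\,dt=\int_0^T\frac{\lambda+\lambda^\tau}{2}\,dt+\int_{T-\tau}^T\frac\lambda2\,dt.
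\]
We apply \eqref{eq:young} to both integrands on the right. For $\xi=(\lambda+\lambda^\tau)/2$,
\[
\xi_i-\xi_j=\tfrac12\big[(\lambda_i-\lambda_j^\tau)-(\lambda_j-\lambda_i^\tau)\big],
\]
so $\xi^TL\xi\le Q(\lambda)$. For $\xi=\lambda/2$, we have $\xi^TL\xi=\frac14\tilde\lambda^TL\tilde\lambda\le\frac12\sum_id_i\|\tilde\lambda_i\|^2$. Therefore
\[
\int_0^T\big(\lambda^TG^*-Q(\lambda)\big)dt\le(T+\tau)\frac{K_0^2}{4a}+V(T).
\]
Now integrate \eqref{eq:V}, use $2V(0)\le D^2+m\|\mu\|^2$, and apply Jensen's inequality.
\end{IEEEproof}

Lemma \ref{lem:ergodic} gives the correct constant for the cost. For the constraint violation, we also need to know that the multipliers barely overshoot $R$ on average.

\begin{lemma}\label{lem:overshoot}
Let $M=1$ and $\omega=3K_0\big(1/a+\sqrt{\tau\chi/a}\big)$. Under Assumption \ref{ass} and design \eqref{eq:quad},
\[
g(\hat x(T))\le\frac mT\Big(R+3\omega+\frac D{\sqrt m}\Big).
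\]
\end{lemma}
\begin{IEEEproof}
Let $(x',\lambda')$ be another trajectory of \eqref{eq:dyn}, with any initial history and with an input $\rho(t)$ added to its multiplier equation. Monotonicity of the saddle operator and \eqref{eq:energy} give
\begin{equation}\label{eq:contract}
\frac12\frac d{dt}\big(\|x-x'\|^2+\|\lambda-\lambda'\|_t^2\big)\le\|\rho(t)\|\,\|\lambda(t)-\lambda'(t)\|.
\end{equation}

\emph{Step 1: the multipliers move slowly.} Set $x(t)=x(0)$ for $t<0$. Because $x(0)$ minimizes $f$, the extended trajectory solves \eqref{eq:dyn} for $t<0$ with input $-G(x(0))$. Apply \eqref{eq:contract} to it and its forward shift by $h>0$. They coincide up to time $-h$, and their inputs differ only on $[-h,0]$. Hence $\|\lambda(\cdot+h)-\lambda\|_t\le K_0h$ for all $t$.

Letting $h\to0$ and using Fatou's lemma gives $\|\dot\lambda\|\le K_0$ and $\sum_id_i\int_{t-\tau}^t\dot\lambda_i^2\le K_0^2$. By the Cauchy--Schwarz inequality,
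\begin{equation}\label{eq:slow}
\sum_id_i\big(\lambda_i(t)-\lambda_i(s)\big)^2\le\tau K_0^2,\qquad s\in[t-\tau,t].
\end{equation}
Since $d_i\ge a/2$ and $\chi\ge1/2$, this implies $|\lambda_i(t)-\lambda_i(s)|\le2K_0\sqrt{\tau\chi/a}$.

\emph{Step 2: they nearly agree.} The multiplier equation reads
\[
L\lambda=G(x)-\dot\lambda-\kappa-n,\qquad\kappa_i=\sum_{j\in\N_i}w_{ij}(\lambda_j-\lambda_j^\tau),\qquad n\in\N_{\R^N_+}(\lambda).
\]
By Cauchy--Schwarz and \eqref{eq:slow}, $\|\kappa\|^2\le(\max_id_i)\tau K_0^2\le a\chi\tau K_0^2$. Also $n^TP\lambda\ge0$, because $\lambda-P\lambda\in\R^N_+$. Taking the inner product with $P\lambda$ yields
\begin{equation}\label{eq:agree}
\|P\lambda(t)\|\le2K_0/a+K_0\sqrt{\tau\chi/a}.
\end{equation}
By continuity this holds for every $t\ge0$.

\emph{Step 3: an equilibrium.} Let $q_i(s)=\min_{\Omega_i}(f_i+sg_i)$ for $s\ge0$. The minimizer is unique, so the concave function $q_i$ is differentiable, with derivative $g_i$ at that minimizer. Consider
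\[
\sum_iq_i(\lambda_i)-\tfrac12\lambda^TL\lambda\ \le\ f(\bar x)+\lambda^TG(\bar x)-\tfrac a2\|P\lambda\|^2.
\]
Since $g(\bar x)<0$, the left side has a nonempty compact set of maximizers on $\R^N_+$. Let $\lambda^\circ$ be a maximizer with the least sum of entries. Together with the corresponding minimizers $x_i^\circ$, it is an equilibrium of \eqref{eq:dyn}.

If $s_i\ge\lambda^*$ for all $i$, then $\sum_iq_i'(s_i)\le g(x^*)\le0$. So if every $\lambda_i^\circ$ exceeded $\lambda^*$, a small shift along $-\one$ would give a maximizer with a smaller sum. Thus $\min_i\lambda_i^\circ\le R$. The argument of Step 2 gives $\|P\lambda^\circ\|\le K_0/a$. Hence $\max_i\lambda_i^\circ\le R+\omega$.

\emph{Step 4: the weighted mean.} Define
\[
S(t)=\sum_i\Big(\lambda_i(t)+d_i\int_{t-\tau}^t\lambda_i(s)\,ds\Big),\qquad S^\circ=\sum_i(1+\tau d_i)\lambda_i^\circ\le m(R+\omega).
\]
Summing the multiplier equations gives $\dot S\ge g(x)$. Since $S(0)=0$, Jensen's inequality gives $Tg(\hat x(T))\le S(T)$. If $S(T)\le S^\circ$, we are done.

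Otherwise $S(t_0)=S^\circ$ for some $t_0\in[0,T]$. By Steps 1--3, the numbers $\lambda_i(s)-\lambda_i^\circ$, for $i\in\mathcal V$ and $s\in[t_0-\tau,t_0]$, lie within $\omega$ of a common value. Their weighted mean is zero, so each has modulus at most $2\omega$. Apply \eqref{eq:contract} to the equilibrium, from time $t_0$ to time $T$. With Cauchy--Schwarz, it gives
\[
(S(T)-S^\circ)^2\le m\|\lambda-\lambda^\circ\|_T^2\le m\big(D^2+4m\omega^2\big).
\]
Hence $S(T)\le m(R+3\omega+D/\sqrt m)$.
\end{IEEEproof}

We can now identify the best guarantee.

\begin{theorem}\label{thm:main}
For every $M\ge1$ and $T>50\tau\chi$,
\begin{equation}\label{eq:allM}
(1-10\eps)\,\eps K_0R\ \le\ E_M(T)\ \le\ (3+4\eps^2)\,\eps K_0R+\frac{C_0}{T}.
\end{equation}
For one constraint, as $T\to\infty$ with $\mathcal G,\tau,K_0,R,D$ fixed,
\begin{equation}\label{eq:sharp}
E_1(T)=K_0R\sqrt{\frac{\tau\chi}{2T}}\,\big(1+O(T^{-1/4})\big).
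\end{equation}
Design \eqref{eq:quad} achieves both upper bounds.
\end{theorem}
\begin{IEEEproof}
The lower bounds follow from Theorem \ref{thm:lower}. The upper bound in \eqref{eq:allM} follows from Lemmas \ref{lem:error} and \ref{lem:ergodic}, together with \eqref{eq:balance} and $\tau/T\le4\eps^2$.

Let $M=1$. Lemma \ref{lem:ergodic} with $\mu=0$ gives $f(\hat x(T))-f^*\le\eps K_0R+O(1/T)$. Both $a$ and $m$ have order $\sqrt T$, so $\omega$ and $D/\sqrt m$ are $O(T^{-1/4})$. Lemma \ref{lem:overshoot} and \eqref{eq:balance} then give $Rg(\hat x(T))\le\eps K_0R(1+O(T^{-1/4}))$. These estimates are uniform on $\mathcal P_1$. The first part of Lemma \ref{lem:error} completes the proof.
\end{IEEEproof}

\subsection{Recovering the Rate with Different Messages}
The barrier comes from the form of \eqref{eq:dyn}, and not from delay alone. To show this, we use the classical wave variables of \cite{AS}, which were applied to distributed optimization in \cite{HCIL}. Agent $i$ now sends a separate signal $s_{ij}$ to each neighbor, with $s_{ij}(t)=0$ for $t\le0$. Keep the primal equation with unit gains, and replace the multiplier equation by
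\begin{equation}\label{eq:wave}
\dot\lambda_i\in g_i(x_i)-\sum_{j\in\N_i}w_{ij}(\lambda_i-s_{ji}^\tau)-\N_{\R^M_+}(\lambda_i),\qquad s_{ij}=2\lambda_i-s_{ji}^\tau.
\end{equation}
The solution is again constructed on successive intervals of length $\tau$. The circulating signals act as memory stored in the links.

\begin{theorem}\label{thm:wave}
Under Assumption \ref{ass}, let $w=aw^*$ with $a=K_0/(2R\sqrt\chi)$. Then \eqref{eq:wave} satisfies
\[
e(\hat x(T))\le\frac{C_0+2\tau K_0R\sqrt\chi}{T}\qquad\text{for all }T>0.
\]
\end{theorem}
\begin{IEEEproof}
Let $L=L_w\otimes I_M$ and choose $z$ with $Lz=PG(x^*)$. Then $z^TLz\le K_0^2/a$. For $\mu\ge0$, put $\tilde s_{ij}=s_{ij}-\mu-(z_i-z_j)$. By \eqref{eq:wave},
\[
\tfrac14\big(\|\tilde s_{ij}\|^2-\|\tilde s_{ji}^\tau\|^2\big)=(\lambda_i-\mu)^T\big(\lambda_i-s_{ji}^\tau-(z_i-z_j)\big).
\]
Hence the function
\[
V=\tfrac12\|x-x^*\|^2+\tfrac12\|\lambda-\one\otimes\mu\|^2+\tfrac14\sum_i\sum_{j\in\N_i}w_{ij}\int_{t-\tau}^t\|\tilde s_{ij}\|^2
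\]
satisfies
\[
\dot V\le f^*-f(x)-\mu^Tg(x)+\lambda^T(I-P)G(x^*).
\]
The last term is nonpositive because $g(x^*)\le0$. For $\|\mu\|\le2R$,
\[
V(0)\le C_0+\frac\tau2\Big(4R^2a\chi+\frac{K_0^2}a\Big)=C_0+2\tau K_0R\sqrt\chi.
\]
Integrate, then apply Jensen's inequality and Lemma \ref{lem:error}.
\end{IEEEproof}

\section{Examples}
We evaluate the bounds first for two agents and then for two families of networks. All values come from the formulas above.

\begin{example}
For two agents, $\chi=1/2$, so $E_1(T)\sim\frac12K_0R\sqrt{\tau/T}$. Take $K_0=R=D=\tau=1$ and $T=10^4$. By Theorem \ref{thm:lower}, every design has worst-case error at least $4.75\times10^{-3}$. Without delay, \eqref{eq:base} guarantees $4.5\times10^{-4}$. With delay and wave variables, Theorem \ref{thm:wave} guarantees less than $6\times10^{-4}$.
\end{example}

\begin{example}
On the complete graph, equal weights give $\chi=(N-1)/2$.

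On a path, the test vector $z_i=i-(N+1)/2$ shows that $\chi\ge N(N^2-1)/12$. The weights $w_{i,i+1}=i(N-i)/2$ have exactly this sum. Their Laplacian preserves the polynomials in $i$ of degree at most $k$, and multiplies the coefficient of $i^k$ by $k(k+1)/2$. So $\sigma(w)=1$, and these weights are optimal.

Let $M=1$, $K_0=\sqrt N$ and $R=1$, and ask for an error of $\gamma$ per agent. By \eqref{eq:sharp}, as $\gamma\to0$ the shortest sufficient horizon is asymptotic to
\[
\frac{\tau(N-1)}{4N\gamma^2}\ \text{ on the complete graph},\qquad\frac{\tau(N^2-1)}{24\gamma^2}\ \text{ on the path}.
\]
\end{example}

\section{Conclusion}
We have determined how much of the $O(1/T)$ guarantee of \cite{LZH} can be kept under a constant communication delay by changing the penalty and the gains. Among time-invariant even convex edge penalties, with the start specified in Section III, the best worst-case error has order $K_0R\sqrt{\tau\chi/T}$. For one constraint the leading constant is $1/\sqrt2$, and a weighted quadratic penalty attains it. For several constraints we have determined the constant only within a factor of three. Penalties that change in time, and implementations that compare multipliers of equal age, remain outside our analysis.

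\end{document}
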